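# The Strength of Weak Reasoning: A Necessary and Sufficient Condition for Boosting Agentic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When can weak proposers and weak judges be boosted into a reliable long-horizon reasoner? The known guarantee for critic–comparator committees assumes an edge on every wrong move, so it does not cover judges with shared blind spots. We identify the exact condition. Hide one sound partial solution among $r-1$ unsound ones, and ask the system for one sound next step. Let $\Lambda$ be the best achievable ratio of its worst-case success probability to $1/r$. For *every* assumption that can be checked on samples from such lineups, up to a small tolerance, this one-step number determines the cost of $L$-step reasoning. If $\Lambda>1$, a simple committee succeeds with $O(L\log L)$ calls. If $\Lambda\le1$, every harness needs exponentially many calls, even with backtracking, lookahead and a perfect final verifier. The optimal exponent then tends to $\ln(1/\Lambda)$ as the tolerance vanishes. We compute $\Lambda$ for convex average-case guarantees on judges of any arity. With coverage $\alpha$, average critic edge $\beta$ and average comparator edge $\sigma$, the threshold is $\alpha=(1-\beta)(1-2\sigma)$.

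## 1 Introduction

Schapire's boosting theorem is an equivalence: accurate learning is possible exactly when a learner can beat chance [2]. Sunkaraneni, Beneventano, Neumarker, Poggio and Galanti [1] proposed viewing agentic systems as the inference-time analogue. They showed that a committee of proposers, critics and comparators can complete a long reasoning trajectory reliably.

Their condition is sufficient, and it is pointwise. Every unsound move must be rejected with some fixed probability, so repeated calls eventually catch all of them. Real verifiers have blind spots [6, 8], and repeating a call does not correct a systematic mistake. Appendix G.10 of [1] raises this gap. It leaves open what the weak-learning condition for reasoning is.

We show that the condition is to beat chance in a *lineup*. The system is shown $r$ partial solutions, exactly one of which is sound. It may sample and judge their one-step continuations, and it must return a sound continuation. A flawless solver that cannot tell the partial solutions apart scores $1/r$. Any fixed improvement on $1/r$ can be boosted to all horizons at nearly linear cost.

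The converse is the main point. If no selector beats $1/r$, then there are tasks with nearly the same one-step statistics on which every harness takes exponential time. This holds without any particular model of judge errors.

**Running example.** Suppose a proposed proof step is sound with probability $0.3$. A critic rejects half of the wrong steps and always accepts the others. A comparator is right on 75% of the pairs consisting of a sound step and an accepted wrong step. These averages also hold for steps that continue a proof that is already wrong.

A committee that commits to one move at a time can have success probability below $0.64^L$, however many votes it takes. Given only the critic guarantee, or only the comparator guarantee, every harness needs $\Omega((5/3)^L)$ calls. Given both, $O(L\log L)$ calls suffice.

**Contributions.**

(i) **A weak-to-strong equivalence.** Boosting that tolerates small statistical perturbations is possible if and only if $\Lambda>1$. Its cost is either nearly linear or exponential (Theorem 1).

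(ii) **An optimal architecture.** A resampling committee with no backtracking attains the optimal exponent among all harnesses (Theorems 2 and 3).

(iii) **A computable threshold.** For convex average-case guarantees, $\Lambda$ is given by a finite-dimensional feasibility problem (Theorem 4).

(iv) **The blind-spot law for critics and comparators.** We determine the cost up to polynomial factors on both sides of $\alpha=(1-\beta)(1-2\sigma)$. With more than one proposer, the exponent jumps at the threshold (Theorem 5).

## 2 Related Work

**Boosting and duality.** Minimax arguments connect weak learning with hard distributions [3, 4]. Our converse starts in the same way. It must then turn a hard one-step distribution into a hard search tree whose deeper levels reveal nothing about earlier choices. We do this by treating a random sample as an instance in its own right, an idea familiar from graph property testing [20].

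**Selection with imperfect judges.** Chen et al. [5] prove scaling laws for tournaments, including one based on average win rates. Stroebl et al. [6] and Huang et al. [7] study the limits of selecting complete answers with a flawed verifier. The truncated linear weights in Appendix D.3 resemble those of [7] and linear ranking selection [18].

**Search with imperfect verifiers.** Rohatgi et al. [9] and Golowich et al. [10] give polynomial guarantees for backtracking and particle filtering when a scalar verifier approximates the value function. The latter also prove a lower bound for myopic particle methods. Other work treats optimal rewinding [11], reflection that locates early errors [12], and learned verifiers [13]. Yu et al. [14] observe, in a model with independent errors, that rejections *after* a mistake make backtracking useful. Each of these results concerns a specific verifier model. We know of no earlier necessary and sufficient condition for arbitrary one-step assumptions.

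**Error thresholds.** Repeated selection in a population can offset a constant error rate. This idea goes back to von Neumann [15] and Eigen [16], and it underlies the analysis of population algorithms [17–19]. Theorem 2 is an argument of that kind. What is new is that no other search procedure has a better threshold or exponent, together with the evaluation of that threshold for judges with blind spots.

## 3 Committee Search with Shared Blind Spots

Fix a portfolio size $M$, a judge arity $k$, and a finite verdict set $\mathcal Y$.

**Definition 1 (Reasoning system).** A *system of horizon $L$* is a countable rooted tree of states, with all leaves at depth $L$. States that are not leaves are *open*. The system also specifies:

- a proposal distribution $\pi_p(\cdot\mid s)$ on the children of $s$, for each open state $s$ and prompt $p\in[M]$;
- a judge, which assigns a distribution on $\mathcal Y$ to each $k$-tuple of non-root states;
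- a hidden set of *sound* states, which contains the root and is closed under taking parents.

The final verifier accepts exactly the sound leaves.

A state represents a whole history. In the language of [1], it is sound when all its moves are progressing-sound. One verdict may contain the outputs of many tests, critics and comparators. Calls are independent given their arguments, but a verdict can be deterministic and wrong.

A *harness* is a randomized adaptive algorithm. It starts at the root, calls the proposers, the judge and the final verifier on states it has obtained, and outputs a leaf. For a class $\mathcal D$ of systems, $\mathrm{Cost}(\mathcal D,L)$ is the least number of calls with which one harness outputs a sound leaf with probability at least $2/3$ on every horizon-$L$ system in $\mathcal D$.

**Assumption 1 (Coverage, as in [1]).** At every sound open state, some prompt proposes a sound child with probability at least $\alpha>0$.

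Throughout, $\mathcal C$ is an arbitrary class of systems satisfying Assumption 1. It represents whatever we assume about the models.

**Definition 2 (Lineups and records).** A *lineup* is a sequence $(s_1,\dots,s_r)$ of open states of equal depth in one system, with exactly one sound entry. Unsound entries may repeat.

To form its *$n$-record*, draw $u_{i,p,j}\sim\pi_p(\cdot\mid s_i)$ independently for each index $(i,p,j)\in[r]\times[M]\times[n]$. Then call the judge $n$ times on each $k$-tuple of draws. The record is the array of verdicts. The *labelled record* also lists the position of the sound entry and the set $G$ of indices of sound draws.

**Definition 3 (Lineup ratio).** An $(r,n)$-*selector* is a randomized map from records to indices. It succeeds if it returns an index in $G$. Define

$$\Lambda(\mathcal C)=\sup_{r,n}\ \max_{(r,n)\text{-selectors}}\ \inf_{\text{length-}r\text{ lineups of }\mathcal C}\ r\cdot\mathbb P(\text{success}).$$

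If there are no lineups of length $r$, we take the success probability to be $1$.

Guarantees about models are checked on finite samples, so they hold only up to a tolerance.

**Definition 4 (Audit).** A system passes the *$m$-audit* for $\mathcal C$ if the following holds. For each of its lineups of length at most $m$, some lineup of $\mathcal C$ of the same length has a labelled $m$-record whose law is within total variation distance $1/m$. Let $\mathcal C_m$ be the class of systems that pass.

Thus $\mathcal C\subseteq\mathcal C_{m+1}\subseteq\mathcal C_m$. When $\mathcal C$ is defined by a condition on the statistics of each lineup, $\mathcal C_m$ is that condition with a tolerance. Examples include false-positive bounds, pairwise or listwise accuracy, and agreement among samples from one state. The condition need not be convex.

**Theorem 1 (Weak-to-strong equivalence).** *The ratio $\Lambda=\Lambda(\mathcal C)$ lies in $[\alpha/M,1]\cup\{\infty\}$.*

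*(a) If $\Lambda>1$, there are $m,C$ such that $CL\ln(2L/\delta)$ calls solve every horizon-$L$ system in $\mathcal C_m$ with probability at least $1-\delta$.*

*(b) If $\Lambda\le1$, then for all $m$ and $L$,*

$$\mathrm{Cost}(\mathcal C_m,L)\ \ge\ \tfrac23\,\Lambda^{-L}\Big(1-\frac1{8Mm^2}\Big)^{-L}-1 .$$

*(c) If $0<\rho<\Lambda\le1$, there are $m,C$ such that $CL$ calls, none to the final verifier, succeed with probability at least $\rho^L/C$ on $\mathcal C_m$. Hence $\mathrm{Cost}(\mathcal C_m,L)=O(L\rho^{-L})$.*

In particular, suppose any harness solves some $\mathcal C_m$ at subexponential cost. Then a one-step selector beats chance, and nearly linear cost is achievable at a small enough tolerance.

The assumptions of [1] give exactly $\Lambda=1$. Their local committee is a selector with $r=1$ whose success probability tends to $1$. They impose nothing at unsound states, which can therefore imitate the sound one and hold every selector to $1/r$. Their polynomial guarantee sits at the critical point, and by part (b) it does not survive any positive tolerance.

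## 4 From a Lineup Edge to Reliable Trajectories

**Resampling committee.** Fix an $(r,n)$-selector, a size $N$, and $\varepsilon\in(0,1/2]$. Start with $N$ copies of the root. At each depth, generate $N$ new members independently:

1. With probability $1-\varepsilon$, draw $r$ current members uniformly with replacement. Form their record and keep the draw that the selector returns.
2. Otherwise, keep one proposal from a uniformly random member and a uniformly random prompt.

When sound members are rare, a sampled tuple seldom contains two of them, so the lineup guarantee applies. The second branch prevents a collapse when they are common, where the selector has no guarantee.

**Theorem 2 (Amplification).** *Suppose that, at each sound open state of a system, a uniformly random prompt proposes a sound child with probability at least $a>0$. Suppose the selector succeeds with probability at least $\rho/r$ on each length-$r$ lineup of the system. Put $\tau=\varepsilon^2a/r$.*

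*(a) Let $\rho\ge1+\gamma$ with $\gamma\in(0,1]$. Take $\varepsilon=\gamma/8$ and $N\ge32\ln(L/\delta)/(\tau\gamma^2)$. With probability at least $1-\delta$, at least a $\tau/2$ fraction of the committee is sound at every depth.*

*(b) If $N\ge1/(\tau\varepsilon^2)$, a random member of the final committee is sound with probability at least $\tau(1-\varepsilon)^{3L}\min\{\rho,1\}^L$.*

In part (a), the sound fraction does not decay with $L$. The final verifier is needed only to choose among the last $N$ members. The proof is in Appendix B.

## 5 Decoys Along a Trajectory

A labelled $n$-record $(x,i,G)$ defines a one-step model, which we call its *replay*. Its states are the positions in $[r]$. At position $i'$, prompt $p$ proposes the index $(i',p,j)$ with $j$ uniform. On a tuple of indices, the judge returns one of the $n$ verdicts stored in $x$, chosen uniformly. Position $i$ and the indices in $G$ are sound.

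Call $(x,i,G)$ *$m$-faithful* if its replay passes the $m$-audit. Here the lineups of the replay are the sequences of positions that contain $i$ exactly once. Faithfulness for $m$ implies faithfulness for every smaller value.

**Lemma 1 (Records are faithful).** *Fix $m$ and set $n=\lceil\ln^2r\rceil$. The labelled $n$-record of a length-$r$ lineup of $\mathcal C$ is $m$-faithful with probability $1-o(1)$ as $r\to\infty$, uniformly over lineups.*

The next lemma produces a single unlabelled record in which many different positions could be the sound one.

**Lemma 2 (Decoys).** *Let $\Lambda<\rho<\infty$ and fix $m$. There is $c>0$ such that, for all large $r$ and $n=\lceil\ln^2r\rceil$, there exist a record $x$, a set $D\subseteq[r]$ with $|D|\ge cr$, and distributions $\nu_i$ on subsets of $\{i\}\times[M]\times[n]$ such that for each $i\in D$:*

*(i) $(x,i,G)$ is $m$-faithful for every $G$ in the support of $\nu_i$;*

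*(ii) each index belongs to $G\sim\nu_i$ with probability at most $\rho$.*

The number of decoy positions is linear in $r$, while each has only polylogarithmically many children. There are therefore enough to give every open node of a depth-$L$ tree its own position. All visible behavior in that tree comes from the fixed record $x$, and the hidden labels can be drawn afterwards.

**Theorem 3 (Converse for all harnesses).** *Suppose $\Lambda<\infty$, and fix $m$ and $L$. For every harness making at most $V$ final-verifier calls, some horizon-$L$ system in $\mathcal C_m$ holds its success probability to at most*

$$(V+1)\Big[\min\{\Lambda,1\}\Big(1-\frac1{8Mm^2}\Big)\Big]^L .$$

*This remains true if the harness is given the entire tree, all proposal distributions and the judge.*

Appendix C proves these statements and deduces Theorem 1. The same proofs apply if lineups are allowed to mix depths.

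## 6 Blind-Spot Thresholds

We now compute $\Lambda$ when the judge is accurate only on average. A *stale source* is a distribution $\pi_p(\cdot\mid s)$ with $s$ unsound. A *sound source* is $\pi_p(\cdot\mid s)$ conditioned on a sound child, when that event has positive probability.

**Assumption 2 (Average-case judge).** Nonempty closed convex sets $K_0,\dots,K_k$ of distributions on $\mathcal Y$ are given. Apply the judge to independent draws from $k$ sources of equal depth. If all sources are stale, the law of the verdict lies in $K_0$. If source $j$ is sound and the others are stale, it lies in $K_j$.

Call $\theta\in[0,1]$ *feasible* if there is a map $Q$ from $\{0,1\}^k$ to distributions on $\mathcal Y$ such that, for independent $Z_1,\dots,Z_k\sim\mathrm{Bernoulli}(\theta)$,

$$\mathbb E\,Q(Z)\in K_0,\qquad \mathbb E\,Q(Z_1,\dots,Z_{j-1},1,Z_{j+1},\dots,Z_k)\in K_j\quad(j\in[k]).$$

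The value $0$ is feasible, and by compactness there is a largest feasible value $\theta^*$. It is the largest fraction of stale proposals that can look exactly like sound ones. If the sets $K_j$ are polytopes, testing a given $\theta$ is a linear program.

**Theorem 4 (Threshold for average-case judges).** *For the class defined by Assumptions 1 and 2,*

$$\Lambda=\begin{cases}\infty,&\alpha>\theta^*,\\ \alpha/(M\theta^*),&\alpha\le\theta^*.\end{cases}$$

*In the second case, a harness with $V$ final-verifier calls has worst-case success probability at most $(V+1)\Lambda^L$ on this class itself, with no tolerance.*

For example, a critic with true-positive rate at least $t$ and false-positive rate at most $f<t$ has $\theta^*=f/t$. For a judge that picks the sound candidate out of $k$ with probability at least $q$, feasibility means $k\theta q\le1-(1-\theta)^k$. Indeed, the right side bounds the probability of picking a coordinate with $Z_j=1$, and a uniform choice among such coordinates attains it.

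For the two selection roles of [1], we obtain explicit polynomial bounds. The comparator is always shown its two arguments in random order.

**Assumption 3 (Average critic and comparator edges).** Let $u$ and $u'$ be independent draws from a sound source and a stale source of equal depth. Then:

(i) the critic never rejects $u$;

(ii) the critic rejects $u'$ with probability at least $\beta$;

(iii) given that $u'$ is not rejected, the comparator prefers $u$ with probability at least $1/2+\sigma$.

**Theorem 5 (Critics and comparators).** *Let $\mathcal C$ be defined by Assumptions 1 and 3, with $\beta\in[0,1]$ and $\sigma\in[0,1/2]$. Put*

$$\theta=(1-\beta)(1-2\sigma).$$

*(a) If $\alpha>\theta$, then $L\ln(2L/\delta)\cdot\mathrm{poly}\big(M,1/(\alpha-\theta)\big)$ calls succeed with probability at least $1-\delta$.*

*(b) If $\alpha\le\theta$, then*

$$\tfrac23\,(M\theta/\alpha)^L-1\ \le\ \mathrm{Cost}(\mathcal C,L)\ \le\ \mathrm{poly}(L,M,1/\alpha)\,(M\theta/\alpha)^L .$$

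The critic and comparator factors multiply, which quantifies the complementarity observed in [1]. The portfolio size does not move the threshold. Above it, not knowing the useful prompt costs a polynomial factor. At or below it, this costs a factor $M^L$.

Assumption 3 replaces the pointwise edges of [1] by averages, but it concerns continuations of states that are already unsound. Some condition on those states is unavoidable. Define the *sibling version* of Assumption 3 by drawing $u'$ at the same sound state as $u$, conditioned on being unsound.

**Proposition 1 (Sibling edges do not suffice).** *Let $\alpha<1$ and $\theta>0$, and put $\kappa=\alpha/(\alpha+\theta(1-\alpha))<1$.*

*(a) Under Assumption 1 and the sibling version alone, a harness with $V$ final-verifier calls has worst-case success probability at most $(V+1)\kappa^L$.*

*(b) Even under both versions, a harness that commits to one child at a time, using only proposals at its current state and verdicts on them, has worst-case success probability at most $\kappa^L$.*

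*(c) The lower bound in Theorem 5(b) persists when the sibling version is added.*

Part (b) includes the protocol of [1].

## 7 Discussion and Limitations

With shared blind spots, a judge need not notice a mistake when it is made. It is enough that continuations of mistakes do worse on average, by a margin that offsets imperfect coverage. The lineup ratio measures this balance.

This suggests an evaluation to report beside pass@1 and oracle best-of-$k$. Plant one verified prefix among $r-1$ unsound prefixes, and report $r$ times the rate of sound continuations. The proof of Theorem 2 uses only the selector's average success on lineups drawn from the current committee.

The converse is a worst-case statement about what one-step evidence guarantees, and particular tasks may be easier. An audit contains one sound state. It does not capture agreement between different sound states, or multi-step promises such as the value approximations of [9, 10]. The constants in Theorem 1 depend on the class and are not explicit. Without a final verifier, Theorem 2(a) gives a success probability independent of $L$, but not one close to $1$. We report no experiments.

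## A Standard Tools

We use three published facts.

- **Hoeffding's inequality** [21, §5]. Let $U$ be a fixed convex combination of averages, each of $h$ independent $[0,1]$-valued variables with mean $\mu$. Different averages may be dependent. Then each of $\mathbb P(U\ge\mu+t)$ and $\mathbb P(U\le\mu-t)$ is at most $e^{-2ht^2}$.
- **Chernoff's bound.** For $x\ge0$, $\mathbb P(\mathrm{Bin}(N,\mu)\le N\mu-x)\le e^{-x^2/(2N\mu)}$.
- **Minimax** [22]. For a bilinear function on a product of finite-dimensional convex sets, the first of them compact, the maximum over the first and the infimum over the second can be interchanged.

All our lower bounds end with the following observation.

**Lemma 3 (Hidden labels).** *Fix a tree, proposers and a judge. Choose the sound set at random so that each leaf is sound with probability at most $q$. A harness with at most $V$ final-verifier calls has average success probability at most $(V+1)q$.*

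*Proof.* Fix the randomness of the harness, the proposers and the judge, all of which is independent of the sound set. Run the harness with every verifier call answered "reject". This run queries or outputs at most $V+1$ leaves, chosen independently of the sound set. If none is sound, the real run is identical and fails. Apply a union bound. □

## B Proofs for Section 4

**Proof of Theorem 2.** Let $v_t$ be the sound fraction at depth $t$, so $v_0=1$. Given the current committee, the new members are independently sound with some common probability $f$.

A sampled $r$-tuple is a lineup with probability $rv_t(1-v_t)^{r-1}$. Hence

$$f\ \ge\ (1-\varepsilon)\rho\,v_t(1-v_t)^{r-1}+\varepsilon a\,v_t .$$

Put $\lambda=(1-\varepsilon)^2\rho$. If $v_t\le\varepsilon/r$, the first term is at least $\lambda v_t$. Otherwise the second is at least $\tau$. Thus

$$f\ge\min\{\lambda v_t,\tau\}.\tag{1}$$

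(a) Here $\lambda\ge(1-\gamma/4)(1+\gamma)\ge1+\gamma/2$. If $v_t\ge\tau/2$, then (1) gives $f\ge\mu:=(1+\gamma/2)\tau/2$, and $\mu\le\tau$. Chernoff's bound with $x=N\gamma\tau/4$ shows that $v_{t+1}<\tau/2$ has conditional probability at most $e^{-N\tau\gamma^2/32}\le\delta/L$. Sum over the $L$ steps.

(b) Let $\phi(v)=\min\{v,\tau\}$ and $\mu=\min\{\lambda,1\}\phi(v_t)\le\tau$. By (1), $v_{t+1}$ conditionally dominates $X=\mathrm{Bin}(N,\mu)/N$, whose variance is at most $\mu/N$. We claim that $\mathbb E(X-\tau)_+\le\varepsilon\mu$.

If $\mu\ge\tau/2$, then

$$\mathbb E(X-\tau)_+\le\tfrac12\mathbb E|X-\mu|\le\tfrac12\sqrt{\mu/N}\le\frac{\mu}{\sqrt{2N\tau}}\le\varepsilon\mu .$$

If $\mu<\tau/2$, use $(y-b)_+\le y^2/(4b)$ with $y=X-\mu$ and $b=\tau-\mu$. This gives $\mathbb E(X-\tau)_+\le\mu/(2N\tau)\le\varepsilon\mu$.

Since $\phi(X)=X-(X-\tau)_+$, it follows that

$$\mathbb E\phi(v_{t+1})\ge(1-\varepsilon)^3\min\{\rho,1\}\,\mathbb E\phi(v_t).$$

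Iterate from $\phi(v_0)=\tau$ and use $v_L\ge\phi(v_L)$. □

## C Proofs for Section 5

Put $a=\alpha/(2M)$. If $m\ge2M/\alpha$, the $m$-audit on lineups of length one has the following consequence. At a sound open state, a uniformly random prompt proposes a sound child with probability at least $\alpha/M-1/m\ge a$.

### C.1 Proof of Lemma 1

Fix the lineup $(s_1,\dots,s_r)$. Fix also a sequence $(i_1,\dots,i_\ell)$ of positions, with $\ell\le m$, that contains the sound position exactly once. Then $(s_{i_1},\dots,s_{i_\ell})$ is a lineup of $\mathcal C$. Let $P$ be the law of its labelled $m$-record.

The replay generates a labelled $m$-record for this sequence from

$$T=\ell Mm+m(\ell Mm)^k$$

independent uniform numbers in $[n]$: one for each draw and one for each verdict. These numbers are all distinct with probability at least $1-T^2/n$.

Let $z$ be one of the $S$ possible labelled $m$-records. For a tuple $w$ of $T$ distinct numbers, let $F_z(w)$ indicate that $w$ produces $z$. This is a function of the random labelled $n$-record, and it has two properties.

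- $\mathbb EF_z(w)=P(z)$, because distinct numbers select independent draws and separate judge calls.
- Tuples with disjoint sets of numbers give independent indicators, because they use disjoint draws and only verdicts on their own draws.

Let $U_z$ be the average of $F_z(w)$ over all tuples of distinct numbers. Cut a permutation of $[n]$ into $\lfloor n/T\rfloor$ disjoint blocks of length $T$, and average $F_z$ over the blocks. The mean of this quantity over all permutations is $U_z$. Hoeffding's inequality gives

$$\mathbb P\Big(|U_z-P(z)|>\frac1{mS}\Big)\le2\exp\Big(-\frac{2\lfloor n/T\rfloor}{m^2S^2}\Big).$$

If no such deviation occurs, the replay's law is within total variation distance $T^2/n+1/(2m)$ of $P$. For large $r$ this is at most $1/m$.

Both $T$ and $S$ are bounded independently of $r$, and there are at most $mr^m$ sequences. The total failure probability is therefore $r^me^{-\Omega(\ln^2r)}=o(1)$. □

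### C.2 Proof of Lemma 2

We may increase $m$ so that $m\ge2M/\alpha$. Choose $\rho'\in(\Lambda,\rho)$, and put

$$\zeta=(1-\rho'/\rho)/3,\qquad c=a\zeta/\rho'.$$

Take $r$ large enough that the failure probability in Lemma 1 is at most $\zeta$.

The $(r,n)$-selectors form a compact polytope. Success is bilinear in the selector and the law of the labelled record. By minimax, there is a finite mixture of lineups on which every selector succeeds with probability at most $\rho'/r$.

Let $(X,I,G)$ be the labelled record under this mixture, and let

$$b(x)=\max_u\mathbb P(u\in G\mid X=x).$$

One selector returns a maximizing index, so $\mathbb E\,b(X)\le\rho'/r$.

Let $F$ be the event that $(X,I,G)$ is $m$-faithful, so that $\mathbb P(F)\ge1-\zeta$. For each $x$ of positive probability, put

$$w_i(x)=\mathbb P(F,\ I=i\mid X=x).$$

When $w_i(x)>0$, let $\nu_i^x$ be the law of $G$ given $X=x$, $F$ and $I=i$. Let $\kappa_i(x)$ be the largest probability with which an index belongs to $G\sim\nu_i^x$. Then

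$$w_i(x)\kappa_i(x)\le b(x).$$

Faithfulness implies $|G|\ge aMn$, so $\kappa_i(x)\ge a$.

Let $D(x)=\{i:w_i(x)>0,\ \kappa_i(x)\le\rho\}$. We have $w_i(x)\le b(x)/a$ for $i\in D(x)$, and $w_i(x)\le b(x)/\rho$ for all other $i$. Hence

$$\mathbb P(F\mid X=x)=\sum_iw_i(x)\le b(x)\Big(\frac r\rho+\frac{|D(x)|}a\Big).$$

If $|D(x)|<cr$ for every $x$, taking expectations gives

$$1-\zeta\le\frac{\rho'}\rho+\frac{c\rho'}a=1-2\zeta,$$

a contradiction. So some $x$ has $|D(x)|\ge cr$. Take $D=D(x)$ and $\nu_i=\nu_i^x$. □

### C.3 Proof of Theorem 3

Put $\xi=1/(2Mm^2)$ and $\rho=\Lambda(1-\xi/4)/(1-\xi/2)>\Lambda$. Apply Lemma 2 with $\rho$ and audit level $2m$. Since $n=\lceil\ln^2r\rceil$, we can take $r$ so large that

$$cr\ge L(Mn)^L\qquad\text{and}\qquad\lfloor\xi n\rfloor\ge\xi n/2 .$$

**Thinning the labels.** Draw $G\sim\nu_i$ and an independent uniform subset $W\subseteq[n]$ of size $\lfloor\xi n\rfloor$. Delete from $G$ all indices $(i,p,j)$ with $j\in W$. Call the resulting law $\tilde\nu_i$.

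A labelled $m$-record contains $Mm$ draws at the sound position. The deletion therefore changes its law by at most $Mm\xi=1/(2m)$. Thus $(x,i,G)$ is $m$-faithful throughout the support of $\tilde\nu_i$. Under $\tilde\nu_i$, each index belongs to $G$ with probability at most

$$\min\{\rho,1\}(1-\xi/2)\le q:=\min\{\Lambda,1\}(1-\xi/4).$$

**The tree.** Take the complete $Mn$-ary tree of depth $L$. Give its open nodes $s$ distinct positions $i(s)\in D$, and identify the children of $s$ with the indices $(i(s),p,j)$. Let the proposers and the judge act as in the replay of $x$. They do not depend on any labels.

Draw $G_s\sim\tilde\nu_{i(s)}$ independently for all open nodes. Declare a child of $s$ sound if $s$ is sound and the child's index lies in $G_s$. Each leaf is then sound with probability at most $q^L$.

**The audit.** Fix any outcome of the labels and any lineup of length at most $m$, with sound entry $s$. Its other entries are unsound nodes, so their positions differ from $i(s)$ and all their children are unsound. Its labelled $m$-record therefore has exactly the law of the corresponding lineup in the replay of $(x,i(s),G_s)$. That replay passes the $m$-audit, so the system always belongs to $\mathcal C_m$.

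Lemma 3 bounds the average success probability by $(V+1)q^L$. Some outcome of the labels does no better than the average. □

### C.4 Proof of Theorem 1

Returning a draw from a random prompt, with $r=1$, shows that $\Lambda\ge\alpha/M$.

Let $0<\rho'<\Lambda$. Choose an $(r,n)$-selector whose worst-case success on $\mathcal C$ exceeds $\rho'/r$. For $m\ge\max\{r,n\}$, its worst-case success on $\mathcal C_m$ is smaller by at most $1/m$. So for large $m$, Theorem 2 applies throughout $\mathcal C_m$ with ratio $\rho'$ and $a=\alpha/(2M)$. Each new committee member costs a constant number of calls.

For (a), take $\rho'>1$, apply Theorem 2(a), and verify the final members.

For (c), take $\rho'\in(\rho,\Lambda)$ and choose $\varepsilon$ with $(1-\varepsilon)^3\rho'\ge\rho$. Apply Theorem 2(b). Repeating the run independently and verifying each output gives the cost bound.

Part (b) follows from Theorem 3.

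Finally, if $1<\Lambda<\infty$, then (a) contradicts Theorem 3 for large $L$. □

## D Proofs for Section 6

### D.1 Proof of Theorem 4

**Hard systems.** Suppose $\alpha\le\theta^*$, and let $Q$ witness the feasibility of $\theta^*$. Fix an integer $d$. For each open state and each prompt, create $d$ marked children of probability $\theta^*/d$ each, and one unmarked child of probability $1-\theta^*$. The judge applies $Q$ to the marks of its arguments.

At each open state, independently choose a uniform prompt and a uniform set of $\lceil d\alpha/\theta^*\rceil$ of its marked children. A child is sound if it was chosen and its parent is sound. Assumption 1 holds. Sound draws are always marked, and stale draws are marked with probability $\theta^*$, so Assumption 2 holds.

Each child is chosen with probability at most

$$q_d=\frac{\lceil d\alpha/\theta^*\rceil}{dM},$$

which tends to $\alpha/(M\theta^*)$ as $d\to\infty$. Lemma 3 bounds the worst-case success probability by $(V+1)(\alpha/(M\theta^*))^L$.

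Now take $L=2$ and fix the choice at the root. Put a sound depth-one state at a uniform position of a lineup, and fill the other positions with an unsound one. The record depends only on marks, so it is independent of the position and of the hidden choices at depth one. Every selector succeeds with probability at most $q_d/r$. Hence $\Lambda\le\alpha/(M\theta^*)$.

**From decoys to feasible values.** It remains to prove that $\Lambda<\rho<\infty$ implies both $\theta^*\ge\alpha$ and $\theta^*\ge\alpha/(M\rho)$.

For each $m\ge\max\{k+1,2M/\alpha\}$, take $x,D,(\nu_i)$ from Lemma 2 with $|D|\ge m$. Generate an index $u$ by choosing $i\in D$ uniformly, then a prompt from a distribution $c_i$, and then a uniform draw number. Let $\mu$ be the law of $u$. Let $\nu_i'$ be supported within the support of $\nu_i$, and for $u$ at position $i$ put

$$g(u)=\mu(u)\,\mathbb P_{G\sim\nu_i'}(u\in G).$$

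We specify $c_i$ and $\nu'_i$ below. They will satisfy $g\le\kappa\mu$ for a constant $\kappa$, and $|g|:=\sum_ug(u)\ge a=\alpha/(2M)$.

Draw $u_1,\dots,u_k$ independently from $\mu$. Independently set $Z_j=1$ with probability $g(u_j)/(\kappa\mu(u_j))$, and replay a verdict on the tuple. The $Z_j$ are independent Bernoulli variables with parameter $\theta_m=|g|/\kappa$. Let $Q_m(z)$ be the law of the verdict given $Z=z$, chosen arbitrarily on null events.

The law $\mathbb EQ_m(Z)$ is within $1/m$ of $K_0$ in total variation. To see this, condition on the $k$ positions and prompts. Some $i\in D$ is unused, and faithfulness of $(x,i,G)$ applies to the lineup consisting of $i$ and these positions. Then average, using the convexity of $K_0$.

Given $Z_j=1$, the draw $u_j$ has law $g/|g|$ and the others have law $\mu$. With probability at least $1-k/m$, no other draw shares the position $i$ of $u_j$. Fix such positions, all prompts, and $G$ in the support of $\nu_i'$, and take uniform draw numbers. By faithfulness, the vector

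$$\big(\mathbb P(u_j\in G,\ \text{verdict}=y)\big)_{y\in\mathcal Y}$$

is within $\ell_1$ distance $2/m$ of the convex cone generated by $K_j$. Average these vectors and divide by $|g|$. This shows that $\mathbb E[Q_m(Z)\mid Z_j=1]$ is within $\ell_1$ distance $2/(am)+k/m$ of that cone.

Pass to a subsequence along which $(\theta_m,Q_m)$ converges. The cone is closed, and its probability vectors are exactly $K_j$. The limit is therefore feasible, so

$$\theta^*\ge\liminf_m|g|/\kappa .$$

We apply this with two choices.

1. Let $\nu_i'$ be a point mass. Let $c_i$ select a prompt whose sound fraction is at least $\alpha-1/m$, which exists by faithfulness. With $\kappa=1$ we get $\theta^*\ge\alpha$.
2. Let $\nu_i'=\nu_i$ and let $c_i$ be uniform. Then $|g|\ge\alpha/M-1/m$, and Lemma 2(ii) allows $\kappa=\rho$. We get $\theta^*\ge\alpha/(M\rho)$.

The first conclusion shows that $\alpha>\theta^*$ forces $\Lambda=\infty$. Letting $\rho\downarrow\Lambda$ in the second gives $\Lambda\ge\alpha/(M\theta^*)$. □

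### D.2 Proof of Theorem 5(a)

Put $\Delta=\alpha-\theta$ and $\alpha'=\theta+\Delta/2$. Set

$$r=\lceil4M/\alpha\rceil,\qquad n=\Big\lceil\frac{16\ln(4rM)}{\alpha\Delta^2}\Big\rceil,\qquad h=\lceil\alpha'n\rceil .$$

Then $\alpha n/2\le h\le n$.

A *cell* consists of the $n$ draws from one position and one prompt. Run the critic once on each draw and the comparator once on each pair. Say that a cell $A$ *dominates* a cell $B$ if some $h$ accepted draws of $A$ lose fewer than $h^2/2$ comparisons in total against the accepted draws of $B$. Two cells cannot dominate each other, because their two witnessing sets take part in $h^2$ mutual comparisons.

Let $A^*$ be the cell of a prompt with coverage at least $\alpha$ at the sound position. It contains at least $h$ sound draws, except with probability $e^{-n\Delta^2/2}\le1/4$. Condition on this event and take the first $h$. They are independent draws from a sound source, and the critic accepts them all.

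Fix a cell $B$ at another position. Let $X_{ij}$ indicate that draw $j$ of $B$ is accepted and beats sound draw $i$. Then

$$\mathbb EX_{ij}\le(1-\beta)(1/2-\sigma)=\theta/2 .$$

The mean of these $hn$ indicators is the average, over cyclic shifts $t$ modulo $n$, of $h^{-1}\sum_{i\le h}X_{i,i+t}$. Each such sum has independent terms. By Hoeffding's inequality, the mean reaches $\alpha'/2$ with probability at most $e^{-h\Delta^2/8}\le1/(4rM)$. Otherwise there are fewer than $hn\alpha'/2\le h^2/2$ losses, and $A^*$ dominates $B$.

So with probability at least $1/2$, the cell $A^*$ dominates every cell at every other position. No cell at another position can then have this property, since it would dominate $A^*$.

The selector finds a position with such a cell, or takes an arbitrary position if there is none. It returns one additional draw there from a uniform prompt. It succeeds with probability at least $\alpha/(2M)\ge2/r$. Apply Theorem 2(a) with $\gamma=1$ and $a=\alpha/M$, and verify the final members. Since $\alpha\ge\Delta$, the number of calls is as stated. □

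### D.3 Proof of Theorem 5(b)

**Upper bound.** Draw one proposal for each position and prompt, so there are $T=rM$ draws. Run the critic once on each and compare each accepted pair once. For an accepted draw $u$, put

$$\ell(u)=\frac1T\Big(\frac12+\#\{\text{accepted draws that beat }u\}\Big).$$

Any set $B$ of accepted draws has $\sum_{u\in B}\ell(u)\ge|B|^2/(2T)$, since each pair inside $B$ produces one loss. Consequently,

$$\sum_u(\theta-\ell(u))_+\le\max_{b\ge0}\Big(\theta b-\frac{b^2}{2T}\Big)=\frac{\theta^2T}2 .$$

We may therefore return each accepted $u$ with probability $2(\theta-\ell(u))_+/(\theta^2T)$, and assign any remaining probability arbitrarily.

One of the draws at the sound position is sound with probability at least $\alpha$. Condition on this event. Each of the $T-M$ stale draws is accepted and beats it with probability at most $\theta/2$. Its expected value of $\ell$ is thus at most $\theta/2+1/r$. The selector succeeds with probability at least

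$$\alpha\cdot\frac{2(\theta/2-1/r)}{\theta^2rM}=\frac1r\cdot\frac\alpha{M\theta}\Big(1-\frac2{r\theta}\Big).$$

Apply Theorem 2(b) with $r=\lceil4L/\theta\rceil$, $\varepsilon=1/(2L)$ and $a=\alpha/M$. Since $(1-1/(2L))^L\ge1/2$, one run succeeds with probability at least $(\tau/16)(\alpha/(M\theta))^L$. Since $\theta\ge\alpha$, both $1/\tau$ and the cost of a run are polynomial in $L$, $M$ and $1/\alpha$. Repeat independently and verify each output.

**Lower bound.** For each open state and prompt, create three kinds of children:

- $d$ equally likely *top* children of total probability $\theta$;
- one *middle* child of probability $2\sigma(1-\beta)$;
- one *bottom* child of probability $\beta$.

The critic rejects exactly the bottom children. The comparator prefers a top child to any child of another kind, and otherwise flips a fair coin. Choose the sound children as in Appendix D.1, with top children in place of marked ones and $\theta$ in place of $\theta^*$.

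An accepted stale draw is top with probability $1-2\sigma$. A sound draw therefore beats it with probability $1/2+\sigma$. Assumptions 1 and 3 hold, and Lemma 3 with $d\to\infty$ gives the bound. □

### D.4 Proof of Proposition 1

(a) Use the critic and comparator of Appendix D.3, and let all prompts share one distribution. Give the $d$ top children total probability $t=\alpha+\theta(1-\alpha)$. Give the middle child probability $2\sigma(1-\beta)(1-\alpha)$ and the bottom child probability $\beta(1-\alpha)$. At each sound open state, make a uniform set of $\lceil d\alpha/t\rceil$ top children sound.

If the sound mass is exactly $\alpha$, an unsound sibling is top, middle or bottom with probabilities $\theta$, $2\sigma(1-\beta)$ and $\beta$. Removing more top mass only improves both edges. So the sibling version holds. Lemma 3 with $d\to\infty$ gives the bound, since $\alpha/t=\kappa$.

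(b) Modify this system so that unsound states always propose their bottom child. Both versions now hold. While the harness is at a sound state, everything it has seen is independent of which top children of that state are sound. Each step therefore succeeds with conditional probability at most $\lceil d\kappa\rceil/d$. Multiply over the $L$ steps and let $d\to\infty$.

(c) In the hard systems of Appendix D.3, conditioning a sibling on being unsound only removes top mass. This can only improve both edges, so those systems already satisfy the sibling version. □
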